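# Optimal Rates for Approximate Causal Effect Identification under Weak Confounding in General Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

An entropy bound on an unobserved confounder narrows the range of a non-identifiable causal effect. We determine how much such bounds achieve in sparse graphs of arbitrary size, where each confounder has entropy at most $\theta$ and the total entropy is unrestricted. Call a query $r$-identifiable if it becomes identifiable whenever only the confounders in one ball of radius $r$ are kept. Under positivity, the worst-case width of the identified set of each interventional conditional probability is
$$\theta^{\,\Theta(\min\{1+\sqrt r,\ \log(1/\theta)\})}.$$
A polynomial-time algorithm attains this accuracy with no restriction on the sizes of the c-components or of the intervention. The width does not vanish as $r\to\infty$, and the same barrier limits estimation of fully identifiable effects. On $n$ variables, every identifiable effect can be learned in polynomial time if $\theta\le 2^{-C\sqrt{\log n}}$, whereas some require $2^{n^{c}}$ samples if $\theta\ge 2^{-c\sqrt{\log n}}$.

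## 1 Introduction

Observational studies with many variables usually have many unobserved confounders. Whether a causal effect can still be recovered is decided by the causal graph: the effect is identifiable unless the graph contains a structure called a hedge (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006). This criterion ignores strength. A hedge made of a thousand nearly constant confounders receives the same verdict as a single strong confounder between treatment and outcome.

Jiang, Wei and Kocaoglu (2023) proposed to measure strength by entropy. For one confounded treatment–outcome pair, they gave a convex program whose bounds close as the confounder's entropy tends to zero. Li et al. (2023) study identification up to a prescribed error. Jung and Kang (2026) and Breunig (2026) develop other information-theoretic bounds on treatment effects. These works do not give rates for general graphs with many confounders.

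A second line of work asks whether identification formulas can be used with finite data. Schulman and Srivastava (2016) exhibited formulas with condition number $\exp(n^{0.49})$, and Gordon et al. (2021) proved upper bounds on such condition numbers. These results place no entropy restriction on the confounders. Bhattacharyya et al. (2020, 2021) gave efficient estimators when both the c-components and the intervention have bounded size.

We ask what can be learned about a large system when every confounder is weak. Ignoring all confounders changes each conditional probability by $O(\theta)$, so the question is how much of this error can be corrected. One might expect that, below some constant entropy, identification is stable and the influence of a distant hedge decays exponentially. Both expectations are false.

Our results are the following.

- We determine the worst-case width of the identified set, up to constant factors in the exponent, for all small entropies and every hedge radius (Theorem 3.2).
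- We attain that accuracy in polynomial time, for arbitrary c-components, treatment sets and outcome sets (Theorem 3.4).
- We show that the entropy threshold for efficient estimation of identifiable effects is $2^{-\Theta(\sqrt{\log n})}$ (Corollary 4.2). The lower bound holds for every estimator.

## 2 Background and Notation

**Notation.** Logarithms are in base 2. The causal graph $\mathcal G$ is known. Its $n$ observed variables $V$ are discrete and topologically ordered, and $S_{<i}$, $S_{\le i}$ are the initial segments of $S\subseteq V$. We fix a degree bound $\Delta$ and a positivity constant $\delta$. The constants $c,C>0$ depend only on these and may change from line to line. Throughout, $0<\theta\le\theta_0(\Delta,\delta)$. An unmarked norm is the supremum norm.

**Weak models.** The confounders are independent discrete root variables. Each observed variable has a mechanism $p_i(v_i\mid \mathrm{pa}_i,u)$, and $P$ is the observational distribution. A model is *$\theta$-weak* if:

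1. each observed variable has at most $\Delta$ parents, and each confounder has at most $\Delta$ children;
2. all values $p_i(v_i\mid \mathrm{pa}_i,u)$ and $P(v_i\mid v_{V\setminus i})$ are at least $\delta$;
3. each confounder has Shannon entropy at most $\theta$.

Directed effects need not be weak, and observed out-degrees are unrestricted. The bound on $P(v_i\mid v_{V\setminus i})$ is the unbiasedness condition of Klivans and Meka (2017). When out-degrees are bounded, it follows from the other conditions with a smaller $\delta$.

**C-components and c-factors.** Two observed variables are adjacent if they share a confounder, and $d(i,j)$ is the resulting distance. The connected components induced on $S$ are its *c-components*. Put
$$Q[S]=\mathbb E_U\prod_{i\in S}p_i(v_i\mid \mathrm{pa}_i,U),\qquad K_i^S=\frac{Q[S_{\le i}]}{Q[S_{<i}]}\quad(i\in S).$$
Then $\delta\le K_i^S\le1$ and $K_i^V=P(v_i\mid v_{<i})$. The function $Q[S]$ factorizes over c-components. Summing it over a variable with no child in $S$ deletes that variable from $S$ (Tian and Pearl, 2002).

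For a query $P(y\mid do(x))$, let $D$ consist of $Y$ and its ancestors after $X$ is deleted. Then $P(v_D\mid do(x))=\prod_{i\in D}K_i^D$. We call these factors the *interventional conditionals*.

**Identification.** Call $a\in S$ *removable* if it has no child in its own c-component $B$. By the two facts above, $K_i^{S\setminus a}=K_i^S$ unless $i\in B$ and $i>a$. In that case
$$K_i^{S\setminus a}=\sum_{v_a}\pi(v_a)K_i^S,\qquad \pi(v_a)\propto\prod_{j\in B,\ a\le j<i}K_j^S. \tag{1}$$
A query is identifiable if and only if every c-component of $D$ can be reached from $V$ by successively deleting removable variables. Sufficiency follows from (1). Necessity follows from the completeness of the ID algorithm in the fixing formulation of Richardson et al. (2023), since fixable variables are removable.

## 3 Bounding Causal Effects in General Graphs

### 3.1 Bounds from the Observational Distribution

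**Definition 3.1.** Let $\mathcal G_{i,r}$ be the graph that keeps only the confounders having a child at distance less than $r$ from $i$. A query is *$r$-identifiable* if it is identifiable in $\mathcal G_{i,r}$ for every $i\in V$.

In other words, no hedge can be built from the confounders of a single ball. Every query is $0$-identifiable. An identifiable query is $r$-identifiable for all $r$, and we assign it $r=\infty$.

Let $W(\theta,r)$ be the supremum of $\max_{i\in D}\|K_i^D-K_i'^D\|$ over all graphs, all $r$-identifiable queries, and all pairs of $\theta$-weak models with the same observational distribution. This is the uncertainty that remains with unlimited data. Write
$$\kappa=\min\{1+\sqrt r,\ \log(1/\theta)\}.$$

**Theorem 3.2.** *For every finite $r\ge0$, $W(\theta,r)\le\theta^{c\kappa}$. There are absolute constants $\Delta_0,\delta_0$ such that, if $\Delta\ge\Delta_0$ and $\delta\le\delta_0$, then also $W(\theta,r)\ge\theta^{C\kappa}$.*

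Neither bound depends on $n$. The identified set of $P(y\mid do(x))$ has width at most $|D|\,W(\theta,r)/\delta$, and the lower bound holds for $P(y\mid do(x))$ itself. Once $r$ exceeds $\log^2(1/\theta)$, increasing it no longer improves the order of the exponent.

### 3.2 Bounds from Finite Samples

Applying (1) repeatedly can take exponential time and accumulate errors. Our algorithm avoids both problems through a locality property, which we prove by the cluster expansion method (Kotecký and Preiss, 1986; Dobrushin, 1996).

**Lemma 3.3.** *There is $\varepsilon=C\theta$ such that the following hold for all $k\ge1$ and $j\in S\subseteq V$.*

*(a) $K_j^S$ is within $\varepsilon^k$ of a space $\mathcal V_j$ that depends only on $\mathcal G$, $j$ and $k$. This space is spanned by at most $C^k$ indicators, each involving at most $Ck$ variables.*

*(b) If $a\neq j$ is removable in $S$ and lies in the c-component of $j$, then changing $v_a$ changes $K_j^S$ by at most $\varepsilon^{d(j,a)}$.*

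*(c) Freeze each confounder absent from $\mathcal G_{i,r}$ at its most likely value. If $d(i,j)\le r-k$, this changes $K_j^S$ by at most $\varepsilon^k$.*

**Theorem 3.4.** *Let a query be $r$-identifiable, $0\le r\le\infty$, and let $\theta^{c\kappa}\le\eta<1$. Given samples from a $\theta$-weak model, an algorithm using $\mathrm{poly}(n/\eta)$ samples and time outputs conditional distributions $\widehat K_i$ such that, with probability at least $0.9$,*
$$\max_{i\in D}\|\widehat K_i-K_i^D\|\le\eta .$$

Multiplying the outputs gives a sampler for $P(y\mid do(x))$ with total variation error at most $|D|\eta/\delta$.

The algorithm refines all intermediate conditionals together. At target accuracy $\theta^{\Theta(k)}$, one refinement multiplies the error by $C^k\theta$ and looks a distance $2k$ further into the graph. Contraction requires $k\lesssim\log(1/\theta)$. Performing $2k$ refinements inside a hedge-free ball requires $k^2\lesssim r$. These two requirements give the two terms of $\kappa$.

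## 4 Condition for Efficient Estimation

Both requirements are inherent in the problem. For a binary outcome $Y$, say that two models have *gap* $\gamma$ if both $P(Y=1\mid do(x))$ and $K_Y^D$ differ between them by at least $\gamma$.

**Theorem 4.1.** *Let $\Delta\ge\Delta_0$ and $\delta\le\delta_0$. The following exist with binary observed variables and a single outcome.*

*(a) For every integer $L\ge1$: an identifiable query on at most $(L/\theta)^C$ variables, and two $\theta$-weak models with gap $\theta^{C\log(1/\theta)}$ whose observational distributions are within total variation $2^{-L}$.*

*(b) For every finite $r$: an $r$-identifiable query, and two $\theta$-weak models with gap $\theta^{C\kappa}$ whose observational distributions are equal.*

The construction passes a perturbation along a chain of modules. Each module spreads it over $3^k$ variables with a majority tree and then collects it again. Only three weak links are crossed in series, so the gain per module is $\theta^{O(1)}2^{\Omega(k)}$. The gain exceeds one when $k$ is a large multiple of $\log(1/\theta)$, and weak confounders can carry such a perturbation until its size reaches $\theta^{O(k)}$. Most of the proof consists of realizing the perturbed distribution exactly by a weak model.

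**Corollary 4.2.** *Consider learning identifiable interventional distributions on $n$ variables to total variation $0.1$ with probability $0.9$. If $\theta\le2^{-C\sqrt{\log n}}$, polynomial time and polynomially many samples suffice. If $\theta\ge2^{-c\sqrt{\log n}}$, with $\Delta\ge\Delta_0$, $\delta\le\delta_0$ and $n$ large, then some queries require $2^{n^c}$ samples.*

In particular, no constant bound on the entropy of each confounder makes all identifiable effects learnable. On the other hand, efficient learning is compatible with a total confounder entropy of $n^{1-o(1)}$.

## 5 Conclusion

Low entropy gives approximate identification in general sparse graphs, with an exponent that grows like the square root of the hedge radius and saturates at order $\log(1/\theta)$. The saturation also locates the boundary between polynomial and stretched-exponential sample complexity. We have not matched the constants in the exponents. Our lower bounds use variables with many observed children, and it remains open whether bounded out-degree permits better rates.

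## References

- A. Bhattacharyya, S. Gayen, S. Kandasamy, A. Maran, N. V. Vinodchandran. Learning and sampling of atomic interventions from observations. *ICML*, 2020.
- A. Bhattacharyya, S. Gayen, S. Kandasamy, V. Raval, N. V. Vinodchandran. Efficient inference of interventional distributions. arXiv:2107.11712, 2021.
- C. Breunig. Unconfoundedness as an information constraint. arXiv:2611.03550, 2026.
- R. L. Dobrushin. Estimates of semi-invariants for the Ising model at low temperatures. *AMS Translations, Ser. 2*, 177, 1996.
- R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 46, 2018.
- S. L. Gordon, V. M. Kumar, L. J. Schulman, P. Srivastava. Condition number bounds for causal inference. *UAI*, 2021.
- O. J. Heilmann, E. H. Lieb. Theory of monomer-dimer systems. *Communications in Mathematical Physics*, 25, 1972.
- Y. Huang, M. Valtorta. Pearl's calculus of intervention is complete. *UAI*, 2006.
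- Z. Jiang, L. Wei, M. Kocaoglu. Approximate causal effect identification under weak confounding. *ICML*, 2023. arXiv:2306.13242.
- Y. Jung, B. Kang. Information-theoretic causal bounds under unmeasured confounding. arXiv:2601.17160, 2026.
- A. Klivans, R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.
- R. Kotecký, D. Preiss. Cluster expansion for abstract polymer models. *Communications in Mathematical Physics*, 103, 1986.
- A. Li, S. Mueller, X. Shu, J. Pearl. Epsilon-identifiability of causal quantities. arXiv:2301.12022, 2023.
- T. S. Richardson, R. J. Evans, J. M. Robins, I. Shpitser. Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics*, 51, 2023.
- L. J. Schulman, P. Srivastava. Stability of causal inference. *UAI*, 2016.
- I. Shpitser, J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.
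- J. Tian, J. Pearl. A general identification condition for causal effects. *AAAI*, 2002.

## A Proof of Lemma 3.3

Call the most likely value of each confounder $0$. Its probability is at least $2^{-\theta}\ge1-\theta$. Hence the law of confounder $e$ is $\nu_0+z_e(\mu_e-\nu_0)$, where $\nu_0$ is the point mass at $0$, $\mu_e$ is a probability measure and $z_e\le\theta$.

A *cluster at $j$* is a set $\Gamma$ of confounders that is connected through shared children in $S$ and has $j$ as a child. Let $\mathrm{ch}(\Gamma)$ be its children in $S$. There are at most $C^m$ clusters of size $m$ at $j$. Expand $Q[S]$ in the $z_e$ and separate the cluster at $j$:
$$Q[S]=p_j^0\,Q[S\setminus j]+\sum_{\Gamma}z^\Gamma w_\Gamma\,Q[S\setminus \mathrm{ch}(\Gamma)]. \tag{2}$$
Here $p_j^0$ is the mechanism with all confounders at $0$. The weight $w_\Gamma$ depends only on $\mathrm{ch}(\Gamma)$ and their parents, and $|w_\Gamma|\le2^{|\Gamma|}$.

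Let the $z_e$ be complex with $|z_e|\le z_0$. We claim that $Q[S]\ne0$ and that $q_j^S=Q[S]/Q[S\setminus j]$ satisfies $|q_j^S-p_j^0|\le\delta/2$. Divide (2) by $Q[S\setminus j]$. Each remaining quotient is a product of at most $\Delta|\Gamma|$ reciprocals of ratios for smaller sets. By induction on $|S|$,
$$|q_j^S-p_j^0|\le\sum_{m\ge1}C^m(2z_0)^m(2/\delta)^{\Delta m}\le\delta/2$$
for a small constant $z_0$.

The same induction shows that every nonconstant Taylor monomial of $q_j^S$ is supported on a cluster $\Gamma$ at $j$, with a coefficient depending only on $\mathrm{ch}(\Gamma)$ and their parents. Scale the true $z_e$ by a common complex factor. Cauchy's estimate bounds the homogeneous part of degree $m$ by $2(\theta/z_0)^m$. With $\varepsilon=8\theta/z_0$, the terms of degree at least $k$ therefore sum to at most $\varepsilon^k/2$ in absolute value. Apply this to $K_j^S=q_j^{S_{\le j}}$.

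(a) Fix a reference value for each variable. Let $\mathcal V_j$ be spanned by the indicators $\mathbf 1\{v_T=a_T\}$ in which $a_T$ avoids the reference values and $T\subseteq V_{\le j}$ satisfies the following condition. Either $T$ lies in $j$ and its parents, or $T$ lies in $\mathrm{ch}(\Gamma)$ and their parents for some cluster at $j$ in $V$ with $|\Gamma|<k$. The terms of degree below $k$ belong to this space.

(b) The variable $a$ is not a parent of any member of its c-component. A coefficient can thus depend on $v_a$ only if $a\in\mathrm{ch}(\Gamma)$, which forces $|\Gamma|\ge d(j,a)$.

(c) Every cluster at $j$ of size below $k$ is kept in $\mathcal G_{i,r}$. The two expansions therefore agree below degree $k$. ∎

The proof uses positivity of the mechanisms only, so it also applies to the frozen model.

## B Proof of Theorem 3.4

We first obtain error $\theta^{k/2}$ in time $\mathrm{poly}(n)\,\theta^{-O(k)}$. We assume $k\le c\log(1/\theta)$, and either $k=1$ or $5k^2\le r$.

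**Observational conditionals.** Every $g\in\mathcal V_j$ has coefficients at most $C^{k^2}\|g\|_{L^2(P)}$ in absolute value. To see this, take a nonzero term with $|T|$ largest. For every value of $v_{V\setminus T}$, its coefficient is an alternating sum of $2^{|T|}$ values of $g$. Each corresponding assignment to $T$ has conditional probability at least $\delta^{|T|}$. So the coefficient is at most $C^k\|g\|_{L^2(P)}$. Subtract all terms of this size, which increases the norm by a factor of at most $C^k$, and repeat at most $Ck$ times.

Consequently the Gram matrix of the basis has least eigenvalue at least $C^{-k^2}$. Regress each indicator $\mathbf 1\{V_j=v_j\}$ on the basis functions that do not involve $j$. By Lemma 3.3(a) and the coefficient bound, the population solution is uniformly within $C^{k^2}\varepsilon^k$ of $K_j^V$. By Hoeffding's inequality, $\theta^{-O(k)}\log(2n)$ samples give estimates $\widetilde K_j$ with
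$$\|\widetilde K_j-K_j^V\|\le C^{k^2}\varepsilon^k\quad\text{for all }j. \tag{3}$$
If $k=1$ this suffices, since $K_j^V$ and $K_j^D$ are both within $\varepsilon$ of $p_j^0$.

**Refinement.** Fix $i\in D$. In $\mathcal G_{i,r}$, use the ID algorithm to find a deletion sequence $V=S_0\supset S_1\supset\cdots$ ending at the c-component of $i$ in $D$. Let $a_s$ be the variable deleted at step $s$. Until the last paragraph, $K$ refers to the frozen model. By Lemma 3.3(c), (3) holds for that model whenever $d(i,j)\le4k^2$.

By (1), $K_j^{S_t}=E_t\cdots E_1K_j^V$, where each $E_s$ is the identity or an average over $v_{a_s}$. Maintain estimates of all $K_j^{S_t}$, initially equal to $1$. Define $\widehat E_s$ like $E_s$, with two changes:

- If $d(j,a_s)>k$, use the identity.
- Otherwise, keep in $\pi$ only the factors within distance $k$ of $a_s$, and replace them by their current estimates.

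We evaluate $\widehat E_t\cdots\widehat E_1\widetilde K_j$ at any point, to accuracy $\varepsilon^k$, by Monte Carlo. Each draw resamples $a_t,\dots,a_1$ in that order, skipping the identity steps.

For each basis function of $\mathcal V_j$, do this at the point that equals $a_T$ on $T$ and the reference value elsewhere. The family of sets $T$ is closed under subsets, so Möbius inversion interpolates these values in $\mathcal V_j$ with operator norm at most $C^k$. The new estimate is the interpolant clipped to $[\delta,1]$. Update all estimates simultaneously, and repeat $2k$ times.

**Error.** Suppose all current estimates within distance $2k$ of $j$ have error at most $e$. We have
$$\widehat E_t\cdots\widehat E_1K_j^V-K_j^{S_t}=\sum_{s\le t}\widehat E_t\cdots\widehat E_{s+1}(\widehat E_s-E_s)K_j^{S_{s-1}},$$
and each $\widehat E_s$ is a contraction. At most $C^m$ variables lie at distance $m$ from a given one. By Lemma 3.3(b), the terms with $d(j,a_s)>k$ therefore total at most $(C\varepsilon)^k$.

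For any other term, the two averaging distributions are within total variation $C^ke+(C\varepsilon)^k$. The first summand accounts for the estimated factors. The second accounts for the omitted factors, again by Lemma 3.3(b). The function being averaged oscillates by at most $\varepsilon^{d(j,a_s)}$, and these oscillations sum to at most $C\varepsilon$.

Let $e_m$ be the largest error after $m$ refinements among the $j$ with $d(i,j)\le2k(2k-m)$. Including (3) and the interpolation error,
$$e_{m+1}\le C^{k^2}\varepsilon^k+C^k\varepsilon\,e_m,\qquad e_0\le1.$$
Since $C^k\varepsilon\le\varepsilon^{1/2}$, we obtain $e_{2k}\le C^{k^2}\varepsilon^k$.

**Output.** The last conditional at $i$ is $K_i^D$ of the frozen model, which is within $\varepsilon^k$ of the true one. In its estimate, set the variables outside $D\cup X$ to reference values and normalize. The error is at most $C^{k^2}\varepsilon^k\le\theta^{k/2}$. A union bound covers all sampling steps.

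Given $\eta$, take $k=\lceil2\log(1/\eta)/\log(1/\theta)\rceil$. If $k\ge2$, run the procedure with the valid entropy bound $\eta^{2/k}\in[\theta,\theta^{1/2}]$. Its conditions hold because $\eta\ge\theta^{c\kappa}$ with $c$ small. If $k=1$, use the bound $\min\{\eta^2,\theta_0\}$. In both cases the cost is $\mathrm{poly}(n/\eta)$. ∎

## C Proof of Theorem 4.1

All observed variables take values $\pm1$. Densities are relative to the uniform distribution, and $v_T=\prod_{i\in T}v_i$. Constants in this appendix are absolute. Put $\alpha=\theta^2$, $\beta=0.9$ and $M=3^k$. We use two settings.

- **Long:** $k=K=\lceil C\log(1/\theta)\rceil$, with $L$ arbitrary.
- **Short:** $k=0$ and $K=L=\lceil3(1+\sqrt r)\rceil$. This is used when $1+\sqrt r\le\log(1/\theta)$.

### C.1 A reference system

Each module $s=1,\dots,L$ has three parts.

- The *majority tree* is a complete ternary tree of depth $k$ with root $w_s$. Its leaves have $p=1$. A gate $e$ has $p_e=1+\beta v_e\,\mathrm{Maj}(\text{inputs})$.
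- The *copy tree* consists of one child of $w_{s+2}$ followed by $k$ levels of ternary branching. Each node $e$ has $p_e=1+\beta v_ev_{\text{parent}}$.
- There are $M$ disjoint *blocks*. Each contains a majority leaf $q$, a copy leaf $b$, and four new variables $a,a',\hat z,\hat y$.

In a block write $z=a\hat z$, $y=a'\hat y$ and $\phi=y/(1+\alpha yb)$. Set $p_{\hat y}=1+\alpha yb$ and $p_a=p_{a'}=p_{\hat z}=1$. Assign the pair weights
$$J_{q\hat z}=\alpha qz,\qquad J_{a\hat y}=\alpha zy,\qquad J_{q\hat y}=-\alpha^2qy .$$
Module $0$ has only a copy tree and blocks $\{b,a',\hat y\}$. Modules $L+1$ and $L+2$ are single uniform variables $w_{L+1}$ and $w_{L+2}$. Call all these variables *primary*, and denote their set by $\Omega$.

For $S\subseteq\Omega$ define the monomer–dimer sum (Heilmann and Lieb, 1972)
$$Z[S]=\sum_{\text{matchings }\mu\text{ in }S}\ \prod_{\{e,j\}\in\mu}J_{ej}\prod_{i\in S\text{ unmatched}}p_i .$$
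A full block contributes
$$p_b\,(1+\alpha yb)(1+\alpha qz+\alpha z\phi). \tag{4}$$

We remove the variables in rounds. Round $s\le L$ has two steps.

1. Remove the majority tree of module $s$ in depth-first preorder. Immediately after each leaf $q$, remove $\hat z$ and then $a$ from its block.
2. Remove the $\hat y$'s of module $s-1$, then its variables $a'$, then its copy tree starting from the leaves.

Round $L+1$ performs step 2 for module $L$ and then removes $w_{L+1}$ and $w_{L+2}$.

Call the variables $\hat z,\hat y$ *late* and the others *early*. Order the early variables first, in reverse order of removal. The late variables follow module by module. Within a module the $\hat z$'s precede the $\hat y$'s, each in order of removal.

The *permitted inputs* of an early variable are its predecessors. Those of a late variable are its late predecessors and the early variables removed after it. A *system* consists of:

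- functions $p_i=1+v_i\cdot(\text{a function of the permitted inputs of }i)$;
- for each early $e$ and each late $j$ removed after $e$, a weight $J_{ej}$ equal to $v_ev_j$ times a function of the predecessors of $e$ and the late predecessors of $j$.

The reference weights form a system.

Starting from a positive density on $\Omega$, follow the schedule and divide by a factor $g_i$ at each removal. For early $i$, this is the current conditional density of $v_i$ given all other variables. For late $i$, it is the current conditional density given its predecessors. By the calculation in (1), the following property is preserved:

$(*)$ The current kernel is a product of conditional densities of the remaining variables. The factor of $i$ involves only variables $\le i$, and no removed early variable.

Starting from $Z[\Omega]$ gives the kernels $Z[S]$. Indeed, averaging over an early variable kills its pair terms, and a late variable has no remaining partner when it is removed.

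Now start from
$$Q'_\Omega=Z[\Omega]\,(1+tMw_1\phi), \tag{5}$$
where $\phi$ belongs to the first block of module $0$. Write the resulting kernels as $Q'_S=Z[S]R_S$. If $S$ remains after $i$ is removed, the factor removed is $g_i'=g_iR_{S\cup i}/R_S$. Below, a dot denotes a difference, as in $\dot g_i=g_i'-g_i$.

### C.2 Amplification

During step 1, the *frontier* consists of the remaining nodes of the current majority tree that are either its root or inputs of a removed gate. It has at most $2k+1$ nodes. In round $L+1$ the frontier is $\{w_{L+1}\}$. A *token* is a block, a copy-tree node or a root $w_s$.

Let $\Phi_s$ be the sum of $\phi$ over the blocks of module $s$, and put
$$G=\frac{\alpha^3\beta}{1-\alpha^2}\Big(\frac{3\beta^2}{2}\Big)^k,\qquad t_s=\Big((M/\alpha)^{C}\sum_{j=0}^sG^j\Big)^{-1}.$$
Since $3\beta^2/2>1$, we may assume $G\ge2$ in the long setting.

**Lemma C.1.** *Let $t$ be complex with $|t|\le t_s$.*

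*(a) Through round $s$, every $R_S$ is analytic in $t$ and $\|R_S-1\|\le1/2$.*

*(b) For $1\le s\le L$, the ratio after round $s$ is within $|t|G^s/4$ of $1+tG^sw_{s+1}\Phi_s$.*

*(c) During round $s$, the coefficient of $t^m$ in $R_S$ is a sum of functions of the frontier, the current block and at most $2m$ tokens. These lie in modules $s-1,s,s+1$.*

*Proof.* Inductively, round $s$ starts with a ratio $1+F$, where $F$ depends on $w_s$ and the pairs $(y,b)$ of module $s-1$. Under the reference law, $F$ has mean zero given the early variables. This holds initially because $\phi$ has mean zero given $b$, and no removal changes the marginal law of the remaining early variables.

*Step 1.* Removing a gate averages $R$ over that gate. At a leaf write $R=R_0+qR_1$. Let a bar denote the reference average over the $y$'s of the already processed blocks of module $s$, and put $\xi=\alpha\bar R_1/\bar R_0$.

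By (4), removing $q$ gives the ratio $R_0+\alpha zR_1/(1+\alpha z\phi)$. The conditional density of $\hat z$ is then $1+\xi z$, and removing $\hat z$ divides by it. Removing $a$ averages over $z$ with weight $1+\alpha z\phi$. The result is
$$R_{\rm new}=\frac{R_0-\alpha\xi(\phi R_0+R_1)}{1-\xi^2}. \tag{6}$$
It follows that $\bar R_{\rm new}=\bar R_0$. Thus $\bar R$ is always an average of $1+F$, and $|\xi|\le2\alpha\|F\|$. If $\|F\|\le c/M$, each leaf adds at most $C\|F\|$ to $\|R-1\|$.

*Step 2.* Let $A_l$ be the reference conditional mean of $R$ given the early variables and the first $l$ variables $y$ of module $s-1$. Then $A_0=1$, and removing the first $l$ of the $\hat y$'s gives $R/A_l$. The remaining removals average over uniform $y$'s and over the copy tree.

All ratios in the round therefore satisfy $\|R-1\|\le CM\|F\|$. The round is an analytic map of $F$. By Cauchy's estimate, it differs from its linear part $\mathcal L$ by at most $CM^2\|F\|^2$ when $\|F\|\le c/M$.

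*The linear part.* Write $F=F^{(0)}+w_sF^{(1)}$. Each majority leaf has $\mathbb E[qw_s]=(\beta/2)^k$. By (6), to first order step 1 turns $F$ into
$$F^{(0)}-\alpha^2(\beta/2)^kF^{(1)}\Phi_s .$$
Step 2 deletes $F^{(0)}$ and averages $F^{(1)}$. A uniform $y$ gives $\phi$ the mean $-\alpha b/(1-\alpha^2)$, and $\mathbb E[b\mid w_{s+1}]=\beta^{k+1}w_{s+1}$. Suppressing module indices,
$$\mathcal L(w\Phi)=G\,w\Phi,\qquad \mathcal L\Phi=0,\qquad \mathcal LF=(c_0+c_1w)\Phi\ \text{ with }|c_0|,|c_1|\le\|F\|.$$
Hence $\|\mathcal L^j\|\le(M/\alpha)^{O(1)}G^j$ for all $j\ge0$. Also, $\mathcal L$ maps the perturbation in (5) to $tGw\Phi$.

Suppose the perturbation after each round $j<s$ has norm at most $3M|t|G^j$, as it does for $j=0$. Propagating the quadratic remainders bounds the error after round $s$ by
$$(M/\alpha)^{O(1)}|t|^2G^s\sum_{j<s}G^j\le|t|G^s/4 .$$
Since $\|\Phi\|\le2M$, the induction closes. This proves (a) and (b).

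For (c), consider power series whose $t^m$ coefficient is a sum of functions of the frontier, the current block, at most $m$ tokens descending from module $s-1$ and at most $m$ blocks of module $s$. This class is closed under products and under inversion of series with constant term $1$. It is preserved by (6), because $\xi=O(t)$ and $\xi$ involves no processed block of module $s$. Averaging a copy node replaces a token by its parent. At the end of the round the first family of tokens has become $w_{s+1}$, which is the next frontier. ∎

### C.3 A weighted bound on the perturbation

In the long setting, give module $s$ the *height* $h=L+2-s$. A *bag* is a block, a single variable outside the blocks, or a frontier together with the blocks it meets. Each bag has $O(K)$ variables, and there are $2^{O(K)}$ bags of each height. For a large constant $A$, fixed in Section C.5, define
$$\omega(T)=\min_{\text{covers of }T\text{ by bags}}\ \prod_{\text{bags}}2^{A(K^2+\sqrt h)} .$$
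In the short setting, define $\omega(T)=\theta^{-AK(1+\mathrm{span}(T))}$, where $\mathrm{span}(T)$ is the largest difference of module indices in $T$.

In both settings $\omega\ge1$ is monotone, and it is unchanged by adding a block that $T$ meets. It satisfies $\omega(T\cup T')\le\omega(T)\omega(T')$ whenever $T\cap T'\ne\emptyset$.

For $i$ of type $q,a,a',\hat z$ or $\hat y$, let $I_i$ be its block. Otherwise let $I_i$ consist of $i$ and the inputs of its reference mechanism. For $f=\sum_T\hat f(T)v_T$ define the submultiplicative norm
$$\|f\|_i=\sum_T|\hat f(T)|\,\omega(T\cup I_i).$$

**Lemma C.2.** *Let $t=\theta^{CK}t_{L+1}$. For $C$ large, $N=\sum_i\|\dot g_i\|_i$ is smaller than any prescribed absolute constant.*

*Proof.* Let $i$ be removed in round $s$. The reference factor $g_i$ depends only on $I_i$. Each Fourier coefficient of $\dot g_i$ is analytic and bounded by a constant on $|t|\le t_s$, and it vanishes at $t=0$.

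In the short setting, $\dot g_i$ involves $O(1)$ variables in three consecutive modules. The Schwarz lemma gives $\|\dot g_i\|_i=O(\theta^{-3AK}t/t_s)$. There are $O(K)$ variables, so the claim follows.

In the long setting, suppose that covering $T\cup I_i$ requires $d$ bags. By Lemma C.1(c), the coefficient of $v_T$ vanishes to order at least $\max\{1,(d-O(1))/2\}\ge cd$. It is therefore $O((t/t_s)^{cd})$. There are $2^{O(Kd)}$ such sets $T$. Since $G\ge2$, we have $t/t_s\le4\theta^{CK}2^{-h}$. Thus
$$N\le\sum_{h\ge0}\sum_{d\ge1}\Big(2^{O(A(K^2+\sqrt h))}\big(4\theta^{CK}2^{-h}\big)^{c}\Big)^d .$$
This is small for large $C$, uniformly in $L$, because $K=\Theta(\log(1/\theta))$. ∎

### C.4 Exact representation by a system

**Lemma C.3.** *There is a system $(p',J')$ with $Z'[\Omega]=Q'_\Omega$ and $p'_j=g'_j$ for every late $j$. Each monomial $v_T$ of any $\dot p_i$ or $\dot J_{ej}$ has coefficient at most $2N/\omega(T)$ in absolute value.*

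*Proof.* Set $p_j'=g_j'$ for late $j$. For early $e$, call a monomial *admissible* if its last early variable is $e$ and its last late variable, if any, is removed after $e$. Let $\Pi_e$ project onto these monomials. Sorting by the last late variable shows that choosing $\dot p_e$ and the $\dot J_{ej}$ amounts to choosing one admissible combination
$$f_e=\dot p_e+\sum_j\dot J_{ej}.$$
We work on the compact convex set $\sum_e\|f_e\|_e\le2N$.

*Ratios.* For any system and any $S\ni i$, the ratios $\rho_i^S=Z[S\setminus i]/Z[S]$ satisfy
$$1/\rho_i^S=p_i+\sum_{j\in S}J_{ij}\,\rho_j^{S\setminus i}. \tag{7}$$
In the reference system, $\rho_i^S$ depends only on $I_i$, and the absolute sum of its Fourier coefficients is $O(1)$. For late $j$, that sum for $\rho_j^S-1$ is $O(\alpha)$.

Let $b_i^{(m)}$ be the largest $\|\dot\rho_i^S\|_i$ over $|S|\le m$. Measure each $\dot J_{ij}$ in the norm of its early endpoint, written $\|\dot J_{ij}\|_*$. Its monomials contain both endpoints. By the properties of $\omega$,
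$$\|\dot J_{ij}\rho'_j\|_i\le\big(C+b_j^{(m)}\big)\|\dot J_{ij}\|_* .$$
Reference partners $i\sim j$ have $I_i=I_j$, so $\|J_{ij}\dot\rho_j\|_i\le\alpha b_j^{(m)}$. Subtract the two versions of (7) and invert by a geometric series:
$$b_i^{(m+1)}\le C\Big(\|\dot p_i\|_i+\sum_j\|\dot J_{ij}\|_*+\alpha\sum_{j\sim i}b_j^{(m)}\Big).$$
Each variable has at most two reference partners. For small $\alpha$ and $N$, induction on $m$ shows that every $Z'[S]$ is nowhere zero and that $\sum_ib_i^{(m)}\le CN$.

*A fixed point.* Let $S$ be the set remaining after $e$ is removed, and consider the continuous map
$$f_e\longmapsto\Pi_e\Big[\dot g_e-\sum_j\dot J_{ej}(\rho_j'^{S}-1)-\sum_jJ_{ej}\dot\rho_j^{S}\Big].$$
The norms of the images sum to at most $N+C(\alpha+N)N\le2N$. Brouwer's theorem gives a fixed point. The reference system has $g_e=p_e+\sum_jJ_{ej}\rho_j^S$. So at the fixed point, the residual
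$$E_e=g_e'-p_e'-\sum_jJ'_{ej}\rho_j'^S$$
has no admissible monomial.

*The residual vanishes.* We prove $Z'[S]=Q'_S$ backward along the schedule, starting from the empty set. Restoring a late variable $j$ multiplies both sides by $g_j'$. Restoring an early variable $e$ gives
$$Q'_S\,E_e=Q'_{S\cup e}-Z'[S\cup e]. \tag{8}$$

Every monomial of $E_e$ has last early variable $e$. So if $E_e\ne0$, the last late variable $j$ occurring in $E_e$ was removed before $e$. Average (8) over the variables of $S$ that follow $j$. By $(*)$, both averaged kernels $Q'$ are free of $v_j$. The averaged $Z'[S\cup e]$ is also free of $v_j$, because averaging a system over its last late variable simply deletes that variable.

Thus $E_e$ times a positive function free of $v_j$ is itself free of $v_j$. This contradicts the choice of $j$. Hence $E_e=0$, and the induction continues. ∎

### C.5 Realization by a weak model

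We realize each monomial by random signs that cancel unless an entire subtree is active. Perturbations of a related kind appear in Evans (2018). Here we must also control the degrees and entropies.

**Reference pairs.** For each reference pair, take a symmetric confounder $\sigma\in\{0,\pm1\}$ that is nonzero with probability $100\alpha$. Add the following terms to the two mechanism densities.

| Pair | First endpoint | Second endpoint |
|---|---|---|
| $q,\hat z$ | $\sigma q/10$ | $\sigma z/10$ |
| $a,\hat y$ | $\sigma a/10$ | $\sigma\hat zy/10$ |
| $q,\hat y$ | $\sigma q/10$ | $-\sigma\alpha y/10$ |

**Connectors.** Attach to each primary variable $i$ a binary tree of new observed variables, called *connectors*. The tree is directed toward $i$ and enters $i$ by one edge. The endpoints of each tree edge also share a confounder. There are two kinds of leaves.

- For each bag, a branch of $O(K)$ connectors has one *reader* for each permitted input of $i$ in the bag. That input is a parent of the reader.
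- For each permitted pair $(e,j)$, the trees of $e$ and $j$ each have a *port*. The two ports share a confounder.

Put $\ell(h)=K+\log(1+h)$. In the long setting, use a prefix code to place the branches of height $h$, and the ports whose partner has height $h$, at depth $O(\ell(h))$. In addition, insert an unbranched stem of $\lceil\log L\rceil$ connectors between $w_1$ and the rest of its tree.

In the short setting, treat all of $\Omega$ as one bag of height $0$, and use trees of size $O(K)$. For a pair in modules $s,s'$, insert a chain of $K|s-s'|$ connectors next to the port on the early side.

**Labels.** Consider a monomial of $\dot p_i$ or $\dot J_{ej}$. If it is $v_i$ alone, add it directly to the mechanism of $i$. Otherwise fix an optimal cover of it by bags. In the branches of this cover, choose one reader for each of its variables other than $i$, or other than $e$ and $j$. For a pair monomial, read the early variables in the tree of $e$ and the late variables in the tree of $j$.

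The *route* of the monomial consists of the paths from these readers to their primary variables and, for a pair, the path from $e$ to $j$ through their ports. Label the edges of the latter path by the monomial itself. Label every other edge of the route by the set of chosen readers below it. A label on a connector's outgoing edge then determines which inputs are used and what labels they have.

Each tree or port confounder equals either $0$ or a label of its edge together with a uniform sign. A label *involves* the bags of its cover, or the branches of its readers. Give it probability $\prod(\theta2^{-\ell(h)})^{C}$, the product running over the bags involved.

There are $2^{O(K)}$ bags per height and $2^{O(Kd)}$ labels for any $d$ given bags. For large $C$, the entropy of the confounder is therefore at most
$$\prod_{\text{all bags}}\Big(1+(\theta2^{-\ell(h)})^{C/2}\Big)-1\le\theta .$$

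**Mechanisms.** A connector with value $v$ has density $1+v\chi/2$. Here $\chi=0$ unless its outgoing confounder has a label and every incoming or port confounder used by that label has the prescribed label. In that event, $\chi$ is the product of the signs of all these confounders and the values of the observed parents used.

To the density of a primary variable $i$, add the product of $v_i$, the adjacent connector, the sign on their edge, and a number $\psi_i(\text{label})$. This term is zero when the confounder is $0$.

Take a set $S$ of primary variables together with their trees, and expand the product of the densities. A term survives averaging over the signs only if each sign occurs twice or not at all. An active connector thus forces the next variable toward its primary variable to be active, and the label at the primary variable determines the entire route.

The surviving terms are therefore the vertex-disjoint collections of routes and reference pairs. In a route each connector value occurs twice and cancels. The route contributes its monomial times
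$$2^{-\#\text{connectors}}\prod(\text{label probabilities}) \tag{9}$$
times $\psi_i$, or times $\psi_e\psi_j$ for a pair.

**Size of the coefficients.** We show that (9) is at least $400/\omega(T)$ when $A$ is large.

In the short setting, the route has $O(K(1+\mathrm{span}(T)))$ edges, and each costs a factor $\theta^{O(1)}$.

In the long setting, let the cover have $d$ bags and largest height $H$. Each bag is involved in $O(\ell(H))$ labels of the route. This includes the stem, since a route using it has $H\ge L$. So (9) is at least $2^{-Cd\,\ell(H)^2}$. It remains to check that
$$d\log^2(1+H)\le C\sum_{\text{bags}}(K^2+\sqrt h).$$

- If $H\ge d^4$, the left side is $O(\sqrt H)$.
- If $H<d^4$ and $d\le2^{CK}$, it is $O(dK^2)$.
- Otherwise there are at most $\sqrt d$ bags per height. Half the bags then have height at least $\sqrt d/2-1$, so $\sum\sqrt h\ge cd^{5/4}$. This dominates the left side, which is $O(d\log^2d)$.

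By Lemma C.3, every required coefficient can now be produced with all $|\psi|\le1/20$. The resulting model $\mathcal M'$ gives $S$ and its trees the c-factor density $Z'[S]$. Omitting the added monomials gives a model $\mathcal M$ on the same graph with densities $Z[S]$.

Both models have bounded in-degree and two children per confounder. Their mechanism densities are bounded below by an absolute constant. Observationally, the connectors are independent uniform bits. The density $Z[\Omega]$ is a product of factors bounded above and below, and each variable occurs in boundedly many of them. The extra factor in (5) lies in $[1/2,3/2]$. Hence both models are $\theta$-weak for some absolute $\Delta_0$ and $\delta_0$.

### C.6 Completing the proof

Let $Y$ be the first $\hat y$ of module $L$. Let $D$ consist of $Y$ and its connectors, and intervene on all other variables.

**Identifiability.** Follow the removal schedule. After each primary variable, delete its connectors, children before parents. An early variable has no remaining child when its turn comes. A late variable and its tree then form a whole c-component, which contains no child of that variable. All these deletions are therefore allowed. At the turn of $Y$, the set $D$ is a c-component, and the other c-components can be deleted in reverse topological order. So the query is identifiable.

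**The gap.** The densities of $Q[D]$ in the two models are $g_Y$ and $g'_Y$. By Lemma C.1(b),
$$|g_Y'-g_Y-tG^Lw_{L+1}y|\le(1+\alpha)\,tG^L/4 .$$
The gap is therefore at least $tG^L/4$. In the long setting $t_{L+1}G^L\ge\theta^{O(1)}$. In the short setting $G=\theta^{\Theta(1)}$ and $L=K$. In both cases the gap is at least $\theta^{O(K)}$.

**Part (a).** Use the long setting. By (5), the observational distance is at most $2Mt\le2^{-L}$. The number of variables is polynomial in $ML$, and $M=\theta^{-O(1)}$.

**Part (b).** Add a directed edge from $w_1$ to the first $\hat y$ of module $0$. In $\mathcal M$, add $tMw_1y$ to the density of that variable. Its observational density becomes (5), which is exactly that of $\mathcal M'$. Its $Q[D]$ is unchanged.

If $1+\sqrt r\le\log(1/\theta)$, use the short setting. Assign the potential $Ks$ to the primary variables of module $s$ and to their trees, interpolating along the inserted chains. Adjacent variables differ in potential by at most one. Hence $d(w_1,D)\ge K(L-1)>2r$.

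Otherwise use the long setting with $L=2^{2r+2}$. The only confounder of $w_1$ leads into its stem, so again $d(w_1,D)>2r$.

In any $\mathcal G_{i,r}$, two members of a c-component are at distance at most $2r$. The c-component of $w_1$ is therefore disjoint from $D$. Delete it in reverse topological order, which eliminates the added edge. Removability is preserved when variables and confounders are deleted, so the original sequence now reaches $D$. From $D$ we reach any of its c-components by deleting the others.

The query is thus $r$-identifiable, and $K=O(\kappa)$ in both settings. ∎

## D Proofs of Theorem 3.2 and Corollary 4.2

**Theorem 3.2.** Take two $\theta$-weak models with the same observational distribution. The output of the algorithm in Theorem 3.4 has the same law under both. With probability at least $0.8$, it is within $\theta^{c\kappa}$ of both families of interventional conditionals. Thus $W(\theta,r)\le2\theta^{c\kappa}$, and the factor $2$ is absorbed by decreasing $c$. The lower bound is Theorem 4.1(b). ∎

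**Corollary 4.2.** For the upper bound, apply Theorem 3.4 with $r=\infty$ and $\eta=\delta/(10n)$.

For the lower bound, it suffices to take $\theta=2^{-c\sqrt{\log n}}$. Apply Theorem 4.1(a) with $L=\lfloor n^{c'}\rfloor$. For small $c$ and $c'$, the graph has at most $\sqrt n$ variables and the gap is at least $n^{-1/8}$. Take $\lfloor\sqrt n\rfloor$ independent copies, add isolated variables to reach $n$, and ask for the joint interventional law of the outcomes. This query is identifiable.

By Hoeffding's inequality, the two target laws have total variation tending to $1$. The laws of $m$ observational samples have total variation at most $m\sqrt n\,2^{-L}$. A successful learner distinguishes the two models with probability at least $0.9$. Therefore $m\ge0.8\cdot2^L/\sqrt n$. ∎
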